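# Minimax Dynamic Regret of Hierarchical Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization (OCO) in a master-worker network whose global costs are strongly convex, smooth, and possibly non-separable. The workers obtain inexact local gradients after a local delay, and the master obtains inexact global gradients after a longer total delay. For condition numbers $\kappa\ge9$, we determine the minimax dynamic regret up to absolute constants. The rate depends on both delays, the number of gradient queries per slot, the squared path-length, the squared gradient error, and the gradients at the minimizers. It is attained by a new algorithm, Anchored HiOCO, and improves the guarantees of Wang et al. for Hierarchical OCO (HiOCO). In particular, non-zero gradients at the minimizers cost nothing when the local delay is zero. We also determine the rate for deterministic algorithms, which can be worse by a factor of order $\kappa^{1/6}$.

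## I. Introduction

Networked systems often have to act before the cost of an action is fully known. Online convex optimization (OCO) models this situation, and *dynamic regret* compares the resulting decisions with a benchmark that changes over time [2]. For strongly convex and smooth costs, the regret against the per-slot minimizers can be bounded by how far those minimizers move [3]–[6].

In a network, different nodes hold information of different ages. Wang, Liang, Dong, Boudreau, and Abou-zeid [1] modeled this with workers that see their own data after $\tau_l\ge0$ slots and a master that sees compressed global data after $\tau>\tau_l$ slots. Suppose the costs are $\mu$-strongly convex and $L$-smooth on a set of diameter $R$, and let $\kappa=L/\mu$. Let $S$, $E$, and $G$ bound the squared path-length, the accumulated squared gradient error, and the accumulated squared gradient norm at the minimizers. With its free parameters optimized, the squared-path-length bound for their HiOCO algorithm is at best of order

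$$
LB_0+\sqrt{GB_0},\qquad B_0=\tau R^2+\tau^2S+E/\mu^2, \tag{1}
$$

and it requires more than $\kappa/4$ gradient steps per slot.

The bound (1) depends on the two delays only through $\tau$, so it does not separate the value of timely local information. No lower bound accompanies it. The contributions of this paper are the following.

- We propose Anchored HiOCO (A-HiOCO). It works with any number $J\ge1$ of gradient queries per slot at the master and one query per slot at each worker. With $m=\sqrt\kappa/J$, its expected dynamic regret is of order
$$
\tau L\Lambda+\sqrt{\tau_lG\Lambda}+\frac E\mu,\qquad \Lambda=R^2+(\tau+m)S+\frac{\sqrt{SE}}{\mu}. \tag{2}
$$
When $\tau_l=0$, the dependence on $G$ disappears, and $S$ and $E$ need not be known, at an additive cost of order $\tau LR^2\log\log\kappa$.

- We prove that for $\kappa\ge9$, no algorithm improves on (2) by more than an absolute constant.

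- We show that the optimal rate for deterministic algorithms is (2) with $(m^2S^2E/\mu^2)^{1/3}$ added to $\Lambda$.

Section II reviews related work, and Section III states the model. Section IV presents A-HiOCO and its regret bounds for zero local delay. Section V treats non-zero local delay, Section VI gives the minimax rates, and Section VII concludes. All proofs are in the appendices.

## II. Related Work

Table I compares the closest bounds stated in terms of the squared path-length.

### A. Online Learning and OCO

For strongly convex and smooth costs, dynamic regret linear in the path-length was obtained in [3]. The squared path-length was introduced in [4], together with a lower bound linear in it. The multi-step algorithm of [4] was analyzed further in [5], and a single-step bound was given in [6]. Inexact and predicted gradients were treated in [7] and [8]. None of these works has multi-slot delay.

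Delay and gradient errors were combined in [9], with bounds in the unsquared path-length. The horizon-free bound there uses a condition that forces the gradient to vanish at each minimizer. Delayed OCO against arbitrary comparators was studied in [12] and [13], where the worst-case bounds grow with the horizon.

Madden, Becker, and Dall'Anese [10] showed that running an accelerated method on one stale cost for many slots gives the optimal $\sqrt\kappa$ dependence of the tracking error. Acceleration without strong convexity was studied in [11]. The master in A-HiOCO uses the idea of [10], with a randomly selected stale cost.

### B. Distributed OCO

**Table I. Dynamic regret in terms of the squared path-length**

| Reference | Delay | Inexact gradients | Queries per slot | Order of the bound |
|---|---|---|---|---|
| [4], [5] | one slot | No | $\Theta(\kappa)$ | $L(R^2+S)+\sqrt{G(R^2+S)}$ |
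| [6] | one slot | No | $1$ | $L\kappa R^2+L\kappa^3S$, for $G=0$ |
| HiOCO [1] | $\tau>\tau_l\ge0$ | Yes | more than $\kappa/4$ | (1) |
| A-HiOCO | $\tau>\tau_l\ge0$ | Yes | any $J\ge1$ | (2), with matching lower bound |

Multi-agent learning with delays was studied in [14], and decentralized OCO with non-separable costs in [15] and [16]. The architecture of [1] was applied to cooperative precoding in [17]. To our knowledge, Theorems 3 and 5 of [1] are the best previous general bounds for the model below.

## III. System Model and Problem Formulation

### A. System Model

There are $C$ workers and one master. The local delay is an integer $\tau_l\ge0$, the remote round-trip delay is an integer $\tau_r\ge1$, and $\tau=\tau_l+\tau_r$. As in [1], we place the whole remote delay on the uplink. A message sent by a worker in slot $t$ reaches the master at the start of slot $t+\tau_r$. The master's messages arrive at once, and workers do not communicate directly.

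In slot $t$, worker $c$ executes $x_t^c\in\mathcal X^c$. The network pays $f_t(x_t)$, where $x_t=(x_t^1,\dots,x_t^C)\in\mathcal X=\prod_c\mathcal X^c$. The costs need not be separable.

### B. Problem Formulation

The nodes learn about $f_t$ through two gradient estimates, which are maps defined on $\mathcal X$. The master's estimate is $\hat g_t^{\rm r}$. The workers' estimate is $\hat g_t^{\rm l}$, and worker $c$ sees only its $c$-th block. Slot $t$ proceeds as follows.

1. The master makes at most $J$ queries to maps $\hat g_s^{\rm r}$ with $s\le t-\tau$. It then sends messages to the workers.
2. Each worker makes at most $J$ queries to its block of maps $\hat g_s^{\rm l}$ with $s\le t-\tau_l$. It then executes a decision and sends a message to the master.

Messages, memory, and other computation are unrestricted. Randomized algorithms may use a shared seed. The costs and estimates are fixed in advance, and $\mu$ and $L$ are known.

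In the data model of [1], the $c$-th block of $\nabla f_t(x)$ is $h^c_f(d_t^c,x^c,g_f^c(d_t^{-c},x^{-c}))$. The map $\hat g_t^{\rm r}$ replaces the data $d_t$ by their recovered version $\hat d_t$. The map $\hat g_t^{\rm l}$ keeps $d_t^c$ and replaces $d_t^{-c}$ by $\hat d^{-c}_{t-\tau_r}$. In A-HiOCO, the workers query only at a point chosen by the master. One value of $g^c_f$ per slot therefore suffices, as in [1].

### C. Performance Metric and Measure of Variation

Let $x_t^\star$ minimize $f_t$ over $\mathcal X$. The dynamic regret is

$$
\mathrm{RE}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^\star)\big).
$$

Let $\delta_t$ be the larger of $\sup_{\mathcal X}\|\hat g_t^{\rm r}-\nabla f_t\|$ and $\sup_{\mathcal X}\|\hat g_t^{\rm l}-\nabla f_t\|$. For $p\in\{1,2\}$, define

$$
\Pi_p=\sum_{t=2}^T\|x_t^\star-x_{t-1}^\star\|^p,\qquad \Delta_p=\sum_{t=1}^T\delta_t^p,\qquad G_T=\sum_{t=1}^T\|\nabla f_t(x_t^\star)\|^2.
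$$

**Remark 1.** The error measure in [1] also covers both estimates. There, the workers' error additionally includes the effect of freezing the other workers' decisions at the master's iterate. Any error bound of that kind which holds for all master iterates also bounds $\delta_t$.

Throughout, $\mathcal P_{\mathcal Y}$ is the Euclidean projection onto $\mathcal Y$. Unless stated otherwise, $O$, $\Omega$, and $\Theta$ hide only absolute constants.

## IV. Anchored Hierarchical Online Convex Optimization

We first describe A-HiOCO, then bound its regret for $\tau_l=0$ and compare the result with [1]. The master's algorithm and the lemmas apply to every $\tau_l$.

### A. A-HiOCO Algorithm Description

The master maintains two sequences. The *reference* $r_t$ tracks $x_t^\star$ in distance. The *anchor* $y_t$ is the point at which the workers evaluate their gradients. It follows the workers' past decisions and is pulled toward the reference.

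#### 1) Master Node's Algorithm

Fix an integer $N$ with $1\le N\le\sqrt\kappa$. Put $a_i=\frac i{2L}$, $A_i=\frac{i(i+1)}{4L}$, $\theta_i=a_i/A_i$, and $q=\mu A_N$. The routine $\mathrm{ACC}(\hat g,p)$ starts from $z_0=\bar z_0=p$ and computes, for $i=1,\dots,N$,

$$
\tilde z_i=(1-\theta_i)\bar z_{i-1}+\theta_iz_{i-1},\quad
z_i=\mathcal P_{\mathcal X}\big(z_{i-1}-a_i\hat g(\tilde z_i)\big),\quad
\bar z_i=(1-\theta_i)\bar z_{i-1}+\theta_iz_i .
$$

It returns $(z_N+q\bar z_N)/(1+q)$. The iteration is the standard accelerated scheme with feasible iterates [18].

Let $b=\lceil N/J\rceil$ and $B_k=\{(k-1)b+1,\dots,kb\}$. The master selects one slot $s_k$ from each block $B_k$. In the *randomized* version, $s_k$ is uniform on $B_k$, and we set $\nu=1$. In the *deterministic* version, $s_k=kb$, and we set $\nu=b$.

Next we define a learner $\mathrm{LRN}(\mathcal Y,d,\eta)$ on a compact convex set $\mathcal Y$ of diameter $R_{\mathcal Y}$. It uses references $r_t\in\mathcal Y$ and a finite set $\mathcal E\subset(0,1]$ of mixing rates. It receives feedback vectors $v_t$ with delay $d\ge1$. For $t\le d$, it sets $o_t^\epsilon=r_t$ and $\pi_t^\epsilon=1/|\mathcal E|$ for each $\epsilon\in\mathcal E$. For $t>d$, it sets

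$$
o_t^\epsilon=(1-\epsilon)\mathcal P_{\mathcal Y}(o_{t-d}^\epsilon-\eta v_{t-d})+\epsilon r_t,\qquad
\pi_t^\epsilon\propto\pi_{t-d}^\epsilon\exp\Big(-\frac{4\eta}{R_{\mathcal Y}^2}\langle v_{t-d},o_{t-d}^\epsilon\rangle\Big),
$$

with weights summing to one. Its output is $o_t=\sum_\epsilon\pi_t^\epsilon o_t^\epsilon$.

**Algorithm 1: master.** Choose any $p_0\in\mathcal X$.

1. For each $k\ge1$, compute $p_k=\mathrm{ACC}(\hat g^{\rm r}_{s_k},p_{k-1})$ during the $b$ slots $\tau+B_{k+1}$, using at most $J$ queries per slot.
2. Set $r_t=p_0$ for $t\le\tau+2b$, and $r_t=p_k$ for $t\in\tau+B_{k+2}$.
3. Let $y_t$ be the output of $\mathrm{LRN}(\mathcal X,\tau_r,\frac1{4L})$ with references $r_t$ and feedback $w_t=2L(y_t-x_t)$.
4. Send worker $c$ the blocks $y_t^c$ and $r_t^c$, and the global information needed for its query.

#### 2) Worker Node $c$'s Algorithm

Write $g_t=\hat g_t^{\rm l}(y_t)$.

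**Algorithm 2: worker $c$, for $\tau_l=0$.**

1. Query $g_t^c$.
2. Execute $x_t^c=\mathcal P_{\mathcal X^c}\big(y_t^c-\frac1{2L}g_t^c\big)$ and send it to the master.

**Remark 2.** Interleaving $d$ copies of a learner is due to [20]. Mixing toward a reference resembles fixed share [21], and exponential weighting of a parameter grid on linearized losses follows [22]. The feedback $w_t$ is the gradient of a quadratic coupling between master and workers, as in elastic averaging [23].

### B. Dynamic Regret Bounds

**Assumption 1.** Each $f_t$ is continuously differentiable, and for all $x,y\in\mathcal X$,
$$
\tfrac\mu2\|x-y\|^2\le f_t(x)-f_t(y)-\langle\nabla f_t(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .
$$

**Assumption 2.** Each $\mathcal X^c$ is compact and convex with non-empty interior, and $\mathcal X$ has diameter at most $R$.

The interior condition loses no generality, since one may work in the affine hull of each $\mathcal X^c$.

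The first lemma shows that ACC contracts toward the minimizer without knowing the error level. Its treatment of errors follows [19].

**Lemma 1.** Let $f$ satisfy Assumption 1, with minimizer $x^\star$, and let $\sup_{\mathcal X}\|\hat g-\nabla f\|\le\delta$. Put $\rho=(1+q)^{-1/2}$. Then $(1-\rho)^{-1}\le12\kappa/N^2$, and for every $p\in\mathcal X$,
$$
\|\mathrm{ACC}(\hat g,p)-x^\star\|\le\rho\|p-x^\star\|+5(1-\rho)\delta/\mu .
$$

In the rest of this section, $S$ and $E$ are any numbers with

$$
S\ge\min\{\Pi_2,R\Pi_1/\tau\},\qquad E\ge\min\{\Delta_2,\mu R\Delta_1\}. \tag{3}
$$

Define

$$
M=\tau+\frac{14b\kappa}{N^2},\qquad W=3\Big(MR^2+M^2S+\frac{25\nu E}{\mu^2}\Big),
$$

$$
\Gamma(d)=dR^2\big(1+\tfrac12\ln|\mathcal E|\big)+\min_{\epsilon\in\mathcal E}\Big\{\frac{d^2S}\epsilon+\epsilon W\Big\}.
$$

**Lemma 2.** The references satisfy
$$
\mathbb E\sum_{t}\|r_t-x_t^\star\|\le M(R+\Pi_1)+\frac{5\nu\Delta_1}\mu,\qquad \mathbb E\sum_t\|r_t-x_t^\star\|^2\le W .
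$$

The next lemma lets the learner pay the geometric mean of $d^2S$ and $W$ in place of $W$.

**Lemma 3.** For any feedback sequence, any $u_1,\dots,u_T\in\mathcal Y$, and any $\epsilon\in\mathcal E$, the learner $\mathrm{LRN}(\mathcal Y,d,\eta)$ satisfies

$$
\sum_t\langle v_t,o_t-o_t^\epsilon\rangle\le\frac{dR_{\mathcal Y}^2\ln|\mathcal E|}{4\eta}+\frac\eta2\sum_t\|v_t\|^2, \tag{4}
$$

$$
\sum_t\langle v_t,o_t^\epsilon-u_t\rangle\le\frac1{2\eta}\Big(dR_{\mathcal Y}^2+\frac1\epsilon\sum_{t>d}\|u_t-u_{t-d}\|^2+\epsilon\sum_t\|r_t-u_t\|^2\Big)+\frac\eta2\sum_t\|v_t\|^2. \tag{5}
$$

Finally, we bound the non-separable cost by a quantity that is separable in the workers' decisions once the anchor is fixed.

**Lemma 4.** For any $x_t,y_t\in\mathcal X$, let $Q_t=\langle\nabla f_t(y_t),x_t-x_t^\star\rangle+L\|x_t-y_t\|^2$. Then

$$
f_t(x_t)-f_t(x_t^\star)+\tfrac\mu4\|x_t-x_t^\star\|^2\le Q_t, \tag{6}
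$$

$$
\|\nabla f_t(y_t)-\nabla f_t(x_t^\star)+2L(x_t-y_t)\|^2\le10LQ_t. \tag{7}
$$

**Theorem 5.** Let $\tau_l=0$. For every $J\ge1$, A-HiOCO satisfies the following bounds.

i) If $1\in\mathcal E$ and $\|\nabla f_t\|\le D$ on $\mathcal X$ for all $t$, then
$$
\mathbb E\,\mathrm{RE}_T\le\tau LR^2\ln|\mathcal E|+DM(R+\Pi_1)+9\nu D\Delta_1/\mu .
$$

ii) With no condition on the size of the gradients,
$$
\mathbb E\,\mathrm{RE}_T\le2L\,\Gamma(\tau)+E/\mu .
$$

*Proof:* See Appendix E.

### C. Discussion on the Dynamic Regret Bounds

One choice of parameters works for all values of the variation measures.

**Corollary 6.** Let $\tau_l=0$. Use the randomized version with $N=\lfloor\sqrt\kappa\rfloor$ and $\mathcal E=\{2^{-i}:0\le i\le\lceil\log_2\kappa\rceil\}$. Then, for all $S$ and $E$ satisfying (3),
$$
\mathbb E\,\mathrm{RE}_T=O\Big(\tau LR^2(1+\ln|\mathcal E|)+L\tau(\tau+m)S+\tau\kappa\sqrt{SE}+\frac E\mu\Big).
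$$
If $L$, $\mu$, and $R$ are treated as constants, this gives
$$
\mathbb E\,\mathrm{RE}_T=O\big(\tau+\min\{\tau\Pi_1,\tau^2\Pi_2\}+\min\{\Delta_1,\Delta_2\}\big).
$$

*Proof:* See Appendix E.

To compare with [1], note that the contraction factor there is at least $(\kappa-1)/(\kappa+1)$. Claim ii) of its Theorems 3 and 5 therefore needs more than $\kappa/4$ steps per slot. For every choice of parameters, the resulting bound is at least $G_T/(2\xi)+(L+\xi)B_0$ with $S=\Pi_2$ and $E=\Delta_2$. Minimizing over $\xi>0$ gives (1). Once $J\ge\sqrt\kappa$, we have $b=1$, so A-HiOCO is deterministic, and $\tau\Lambda\le3B_0$.

**Remark 3.** Corollary 4 of [1] assumes $G_T=O(\min\{\Pi_1,\Pi_2\})$, which can fail when constraints are active. Corollary 6 makes no such assumption. For example, treat $\tau$, $L$, $\mu$, and $R$ as constants. Suppose that $\|\nabla f_t(x_t^\star)\|=\Theta(1)$ and that the per-slot drift and error are $\Theta(T^{-1/2})$. Both bounds of [1] are then of order at least $\sqrt T$, whereas Corollary 6 gives $O(1)$.

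**Remark 4.** The error term $\kappa E/\mu$ in (1) becomes $\tau\kappa\sqrt{SE}+E/\mu$. This is smaller by a factor of order $\kappa$ when the minimizers move little. In claim i), the coefficient of $D\Pi_1$ is $O(\tau+\sqrt\kappa/J)$ for $N=\lfloor\sqrt\kappa\rfloor$. The corresponding coefficient in [1] is $\Omega(\tau(1+\kappa/J))$.

## V. Extension to Non-Zero Local Delay

When $\tau_l\ge1$, worker $c$ obtains $g_t^c$ only in slot $t+\tau_l$. Algorithm 1 is unchanged. In place of Algorithm 2, each worker runs its own learner, with a parameter $\xi>0$.

**Algorithm 3: worker $c$, for $\tau_l\ge1$.**

1. If $t>\tau_l$, query $g_s^c$ for $s=t-\tau_l$, and form $v_s^c=g_s^c+2L(x_s^c-y_s^c)$.
2. Let $x_t^c$ be the output of $\mathrm{LRN}\big(\mathcal X^c,\tau_l,\frac1{40(L+\xi)}\big)$ with references $r_t^c$ and feedback $v_t^c$.
3. Execute $x_t^c$ and send it to the master.

**Theorem 7.** Let $\tau_l\ge1$, $S\ge\Pi_2$, and $E\ge\Delta_2$. For every $J\ge1$ and $\xi>0$,
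$$
\mathbb E\,\mathrm{RE}_T\le4L\,\Gamma(\tau_r)+40(L+\xi)\Gamma(\tau_l)+\frac{G_T}{5\xi}+\frac{5E}\mu .
$$

*Proof:* See Appendix F.

Here $\xi$ multiplies only $\Gamma(\tau_l)$. The linear term $\langle\nabla f_t(x_t^\star),x\rangle$ is separable, so the workers can handle it at the local delay. The master's learner handles only the coupling, whose strength is of order $L$.

## VI. Minimax Dynamic Regret

Fix $\mu,L,R,\tau_l,\tau_r,J$ and budgets $S,E,G>0$. Call a sequence of costs and estimates *admissible* if it satisfies Assumption 1 and has $\Pi_2\le S$, $\Delta_2\le E$, and $G_T\le G$. Define

$$
\mathcal V_{\rm ran}=\sup_{C,\mathcal X,T}\ \inf_{\text{algorithms}}\ \sup_{\text{admissible sequences}}\mathbb E\,\mathrm{RE}_T .
$$

Here $\mathcal X$ ranges over the sets of any dimension that satisfy Assumption 2. The algorithms are those of Section III-B, and they may know all the parameters and budgets. Define $\mathcal V_{\rm det}$ in the same way for deterministic algorithms.

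**Theorem 8.** Let $\kappa\ge9$ and $m=\sqrt\kappa/J$. Put
$$
\Lambda_{\rm ran}=R^2+(\tau+m)S+\frac{\sqrt{SE}}\mu,\qquad \Lambda_{\rm det}=\Lambda_{\rm ran}+\Big(\frac{m^2S^2E}{\mu^2}\Big)^{1/3}.
$$
For $\bullet\in\{\rm ran,det\}$,
$$
\mathcal V_\bullet=\Theta\Big(\tau L\Lambda_\bullet+\sqrt{\tau_lG\Lambda_\bullet}+\frac E\mu\Big).
$$
The upper bounds hold for every $\kappa\ge1$ and are attained by A-HiOCO tuned to the budgets. The lower bounds hold with two workers.

*Proof:* See Appendix G.

**Remark 5.** With randomization, $\lceil\sqrt\kappa/\tau\rceil$ queries per slot give the same order of regret as unlimited computation. Without it, an adversary can concentrate the errors on the costs that are queried most. For $J=\tau=1$, $R^2\le S$, and $E=\kappa\mu^2S$, the two rates are $\Theta(L\kappa^{1/2}S)$ and $\Theta(L\kappa^{2/3}S)$.

**Remark 6.** Theorem 8 is a worst-case statement over the horizon and the feasible set, for algorithms that see the costs through gradient estimates. The lower bounds involving $m$ use high dimension, while the others use two coordinates per worker. We do not claim that Theorem 5 i) is tight.

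## VII. Conclusions

We have determined the minimax dynamic regret of hierarchical OCO in terms of the squared path-length and the squared gradient error, for both randomized and deterministic algorithms. The total delay governs the cost of curvature and coupling. Active constraints add a further cost only when the local delay is positive. A-HiOCO attains these rates with any query budget at the master and one query per slot at each worker.

## Appendix A: Proof of Lemma 1

Let $\ell_i(x)=f(\tilde z_i)+\langle\nabla f(\tilde z_i),x-\tilde z_i\rangle$, so that $\ell_i\le f$ on $\mathcal X$. We have

$$
\begin{aligned}
A_if(\bar z_i)&\overset{(a)}\le A_{i-1}\ell_i(\bar z_{i-1})+a_i\ell_i(z_i)+\tfrac12\|z_i-z_{i-1}\|^2\\
&\overset{(b)}\le A_{i-1}f(\bar z_{i-1})+a_if(x^\star)+\tfrac12\|z_{i-1}-x^\star\|^2-\tfrac12\|z_i-x^\star\|^2+a_i\delta\|z_i-x^\star\|.
\end{aligned}
$$

Step (a) uses smoothness, $\bar z_i-\tilde z_i=\theta_i(z_i-z_{i-1})$, and $LA_i\theta_i^2=i/(i+1)\le1$. Step (b) uses the error bound and the projection inequality
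$$
a_i\langle\hat g(\tilde z_i),z_i-x^\star\rangle+\tfrac12\|z_i-z_{i-1}\|^2\le\tfrac12\|z_{i-1}-x^\star\|^2-\tfrac12\|z_i-x^\star\|^2 .
$$

Define $\Phi_i\ge0$ by $\Phi_i^2=2A_i(f(\bar z_i)-f(x^\star))+\|z_i-x^\star\|^2$. Then $\Phi_i^2\le\Phi_{i-1}^2+2a_i\delta\Phi_i$, so $\Phi_i\le\Phi_{i-1}+2a_i\delta$. Hence $\Phi_N\le\|p-x^\star\|+2q\delta/\mu$.

Strong convexity and Jensen's inequality give
$$
\Phi_N^2\ge q\|\bar z_N-x^\star\|^2+\|z_N-x^\star\|^2\ge(1+q)\|\mathrm{ACC}(\hat g,p)-x^\star\|^2 .
$$
The lemma follows because $N^2/(4\kappa)\le q\le1/2$ implies
$$
\frac{2q\rho}{1-\rho}=2\big(1+\sqrt{1+q}\big)\le5,\qquad \frac1{1-\rho}=\frac{1+q+\sqrt{1+q}}q\le\frac3q\le\frac{12\kappa}{N^2}.\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 2

Let $\sigma_i=\|x_i^\star-x_{i-1}^\star\|$. For integers $l\ge0$, put $K(l)=\rho^{(\lfloor(l-\tau)/b\rfloor-2)_+}$. Then $K(l)\le1$ and
$$
\sum_{l\ge0}K(l)=\tau+2b+\frac b{1-\rho}\le M.
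$$

For $k\ge1$ and $t\in\tau+B_{k+2}$, iterating Lemma 1 gives

$$
\|r_t-x_t^\star\|\le\rho^kR+\sum_{j=2}^k\rho^{k-j+1}\|x_{s_j}^\star-x_{s_{j-1}}^\star\|+\|x_t^\star-x_{s_k}^\star\|+\gamma_t,
$$

where $\gamma_t=\frac{5(1-\rho)}\mu\sum_{j=1}^k\rho^{k-j}\delta_{s_j}$.

Expand the distances between minimizers by the triangle inequality. An increment $\sigma_i$ with $s_{j-1}<i\le s_j$ has weight $\rho^{k-j+1}$. The same holds with $j=k+1$ for $s_k<i\le t$. In both cases $t-i<\tau+(k-j+4)b$, so the weight is at most $K(t-i)$. Also $\rho^k\le K(t-1)$. Therefore

$$
\|r_t-x_t^\star\|\le\alpha_t+\beta_t+\gamma_t,\qquad \alpha_t=K(t-1)R,\quad \beta_t=\sum_{i=2}^tK(t-i)\sigma_i .
$$

This also holds for $t\le\tau+2b$ with $\gamma_t=0$, since then $\alpha_t=R$.

For $p\in\{1,2\}$, we have $\sum_t\alpha_t^p\le MR^p$, and Jensen's inequality gives

$$
\sum_t\beta_t^p\le M^p\Pi_p,\qquad \mathbb E\sum_t\gamma_t^p\le\Big(\frac5\mu\Big)^pb\sum_{j\le T/b}\mathbb E\,\delta_{s_j}^p\le\nu\Big(\frac5\mu\Big)^p\Delta_p .
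$$

Taking $p=1$ proves the first claim.

Since $\|r_t-x_t^\star\|\le R$, each of $\alpha_t,\beta_t,\gamma_t$ may be truncated at $R$. Using $\min\{a,R\}^2\le\min\{a^2,Ra\}$, we obtain

$$
\mathbb E\sum_t\|r_t-x_t^\star\|^2\le3\Big(MR^2+\min\{M^2\Pi_2,MR\Pi_1\}+\nu\min\Big\{\frac{25\Delta_2}{\mu^2},\frac{5R\Delta_1}\mu\Big\}\Big).
$$

By (3) and $M\ge\tau$, this is at most $W$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Put $\zeta=4\eta/R_{\mathcal Y}^2$. The numbers $\langle v_t,o_t^\epsilon\rangle$, $\epsilon\in\mathcal E$, lie in an interval of length $R_{\mathcal Y}\|v_t\|$. By Hoeffding's lemma,
$$
\ln\sum_\epsilon\pi_t^\epsilon e^{-\zeta\langle v_t,o_t^\epsilon\rangle}\le-\zeta\langle v_t,o_t\rangle+\zeta^2R_{\mathcal Y}^2\|v_t\|^2/8 .
$$
Summed over one residue class modulo $d$, the left side telescopes. For each $\epsilon$, the sum is at least $-\ln|\mathcal E|-\zeta\sum\langle v_t,o_t^\epsilon\rangle$. Adding the $d$ classes and dividing by $\zeta$ gives (4).

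Let $z_t=\mathcal P_{\mathcal Y}(o_t^\epsilon-\eta v_t)$. Since projection is non-expansive,
$$
2\eta\langle v_t,o_t^\epsilon-u_t\rangle\le\|o_t^\epsilon-u_t\|^2-\|z_t-u_t\|^2+\eta^2\|v_t\|^2 .
$$
For $t\le d$, the first term on the right is at most $R_{\mathcal Y}^2$. For $t>d$,

$$
\begin{aligned}
\|o_t^\epsilon-u_t\|^2&\overset{(a)}\le(1-\epsilon)\|z_{t-d}-u_t\|^2+\epsilon\|r_t-u_t\|^2\\
&\overset{(b)}\le\|z_{t-d}-u_{t-d}\|^2+\epsilon^{-1}\|u_t-u_{t-d}\|^2+\epsilon\|r_t-u_t\|^2 .
\end{aligned}
$$

Step (a) is convexity, and step (b) uses $(1-\epsilon)\|a+a'\|^2\le\|a\|^2+\|a'\|^2/\epsilon$. Summing over $t$ gives (5). $\blacksquare$

## Appendix D: Proof of Lemma 4

We drop the index $t$. Applying the two inequalities of Assumption 1 at $y$,
$$
f(x)-f(x^\star)\le Q-\tfrac L2\|x-y\|^2-\tfrac\mu2\|y-x^\star\|^2\le Q-\tfrac\mu4\|x-x^\star\|^2 .
$$
This is (6).

For (7) we need co-coercivity on $\mathcal X$:

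$$
\|\nabla f(z)-\nabla f(z')\|^2\le L\langle\nabla f(z)-\nabla f(z'),z-z'\rangle. \tag{8}
$$

This is known (see [24]), and we include a proof. By continuity, we may assume that $z$ and $z'$ are interior points. Let $z_i=z'+\frac in(z-z')$ and $d_i=\nabla f(z_i)-\nabla f(z_{i-1})$. For large $n$, uniform continuity places all the points $z_i-d_i/L$ and $z_{i-1}+d_i/L$ in $\mathcal X$.

Let $D_f(a,a')=f(a)-f(a')-\langle\nabla f(a'),a-a'\rangle$. Convexity and smoothness give
$$
0\le D_f(z_i-d_i/L,z_{i-1})\le D_f(z_i,z_{i-1})-\|d_i\|^2/(2L).
$$
In the same way, $\|d_i\|^2/(2L)\le D_f(z_{i-1},z_i)$. Adding the two gives $\|d_i\|^2\le\frac Ln\langle d_i,z-z'\rangle$. Now $\|\sum_id_i\|^2\le n\sum_i\|d_i\|^2$ yields (8).

Put $h=\nabla f(y)-\nabla f(x^\star)$. By (8) and $\langle\nabla f(x^\star),x-x^\star\rangle\ge0$,
$$
Q\ge\frac{\|h\|^2}L+\langle h,x-y\rangle+L\|x-y\|^2\ge\frac{\|h\|^2+L^2\|x-y\|^2}{2L}.
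$$
Since $\|h+2L(x-y)\|^2\le5(\|h\|^2+L^2\|x-y\|^2)$, we obtain (7). $\blacksquare$

## Appendix E: Proofs of Theorem 5 and Corollary 6

Let $v_t=g_t-w_t$ and $e_t=\|x_t-x_t^\star\|$. For any local delay, $\langle w_t,x_t-y_t\rangle=-2L\|x_t-y_t\|^2$ and $\|g_t-\nabla f_t(y_t)\|\le\delta_t$. Hence

$$
Q_t\le\langle v_t,x_t-x_t^\star\rangle+\big(\langle w_t,y_t-x_t^\star\rangle-L\|x_t-y_t\|^2\big)+\delta_te_t. \tag{9}
$$

For every $d\ge1$, the triangle and Cauchy–Schwarz inequalities give
$$
\sum_{t>d}\|x_t^\star-x_{t-d}^\star\|^2\le\min\{d^2\Pi_2,dR\Pi_1\}.
$$
This is at most $d^2S$ if $d=\tau$ and (3) holds. It is at most $d^2S$ for every $d$ if $S\ge\Pi_2$.

Add (4) and (5) for the master's learner, with $u_t=x_t^\star$. Using Lemma 2 and $\|w_t\|^2/(4L)=L\|x_t-y_t\|^2$, we obtain

$$
\mathbb E\sum_t\big(\langle w_t,y_t-x_t^\star\rangle-L\|x_t-y_t\|^2\big)\le2L\,\Gamma(\tau_r) \tag{10}
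$$

under the hypotheses of either Theorem 5 or Theorem 7.

Now let $\tau_l=0$. Since $\mathcal X$ is a product, $x_t=\mathcal P_{\mathcal X}(y_t-g_t/(2L))$. The optimality condition for this projection gives $\langle v_t,x_t-x_t^\star\rangle\le0$.

*Claim i).* The iterate with $\epsilon=1$ equals $r_t$. By (6), (9), and (4),
$$
\mathrm{RE}_T\le\tau LR^2\ln|\mathcal E|+\sum_t\big(\|w_t\|\,\|r_t-x_t^\star\|+\delta_te_t\big).
$$
We have $\|w_t\|\le\|g_t\|\le D+\delta_t$, and strong convexity bounds the diameter of $\mathcal X$ by $2D/\mu$. The sum is therefore at most $D\sum_t\|r_t-x_t^\star\|+4D\Delta_1/\mu$. Lemma 2 proves the claim.

*Claim ii).* By (6), (9), and (10),
$$
\mathbb E\,\mathrm{RE}_T\le2L\,\Gamma(\tau)+\mathbb E\sum_t\big(\delta_te_t-\tfrac\mu4e_t^2\big).
$$
The last sum is at most $\min\{\Delta_2/\mu,R\Delta_1\}\le E/\mu$.

*Corollary 6.* For any choice of parameters, $2\sqrt{MSR^2}\le R^2+MS$ gives

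$$
\sqrt{SW}=O\big(R^2+MS+\sqrt{\nu SE}/\mu\big). \tag{11}
$$

For $N=\lfloor\sqrt\kappa\rfloor$, we have $M\le\tau+56(1+m)=O(\tau+m)$. Let $\epsilon^*=\tau\sqrt{S/W}\le1$. The smallest $\epsilon\in\mathcal E$ with $\epsilon\ge\epsilon^*$ satisfies $\epsilon\le\max\{2\epsilon^*,1/\kappa\}$. Hence
$$
\tau^2S/\epsilon+\epsilon W\le3\tau\sqrt{SW}+W/\kappa .
$$
Since $\nu=1$ and $\mu M=O(\tau L)$, we have $LW/\kappa=O(\tau L(R^2+MS)+E/\mu)$. Claim ii) and (11) give the first bound. The second follows from $2\tau\sqrt{SE}\le\tau^2S+E$, with equality in (3). $\blacksquare$

## Appendix F: Proof of Theorem 7

Apply Lemma 3 to each worker with the same $\epsilon$, and add the results. The squared diameters of the sets $\mathcal X^c$ sum to at most $R^2$. Lemma 2 then gives
$$
\mathbb E\sum_t\langle v_t,x_t-x_t^\star\rangle\le20(L+\xi)\Gamma(\tau_l)+\frac{\mathbb E\sum_t\|v_t\|^2}{40(L+\xi)} .
$$
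By (7),
$$
\|v_t\|^2\le20LQ_t+4\|\nabla f_t(x_t^\star)\|^2+4\delta_t^2.
$$
Substitute these two bounds and (10) into (9). Since $Q_t\ge0$, we obtain
$$
\tfrac12\,\mathbb E\sum_tQ_t\le2L\,\Gamma(\tau_r)+20(L+\xi)\Gamma(\tau_l)+\frac{G_T}{10\xi}+\frac E{10\mu}+\mathbb E\sum_t\delta_te_t .
$$
Multiply by two, apply (6), and use $2\delta_te_t-\frac\mu4e_t^2\le4\delta_t^2/\mu$. $\blacksquare$

## Appendix G: Proof of Theorem 8

### 1) Upper bounds

Take $\mathcal E=\{d\sqrt{S/W}:d\in\{\tau_l,\tau_r\},\ d\ge1\}$. This set lies in $(0,1]$ because $W\ge\tau^2S$. For these values of $d$, (11) gives $\Gamma(d)=O(d\Lambda')$, where
$$
\Lambda'=R^2+MS+\sqrt{\nu SE}/\mu .
$$
Use Theorem 5 ii) if $\tau_l=0$. Otherwise use Theorem 7 with $\xi=\sqrt{G/(\tau_l\Lambda')}$. In both cases the regret is $O(\tau L\Lambda'+\sqrt{\tau_lG\Lambda'}+E/\mu)$.

The randomized version with $N=\lfloor\sqrt\kappa\rfloor$ has $\Lambda'=O(\Lambda_{\rm ran})$. If $m<1$, it has $b=1$ and is deterministic.

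If $m\ge1$, use the deterministic version with
$$
b_0=(m^4\mu^2S/E)^{1/3},\qquad b=\lfloor\min\{\max\{b_0,1\},m\}\rfloor,\qquad N=bJ\le\sqrt\kappa .
$$
Then $M=\tau+14m^2/b$, $\nu=b$, and $\frac12\min\{b_0,m\}\le b\le\max\{b_0,1\}$. Both $m^2S/b_0$ and $\sqrt{b_0SE}/\mu$ equal $(m^2S^2E/\mu^2)^{1/3}$. Hence $\Lambda'=O(\Lambda_{\rm det})$.

### 2) Epochs for the lower bounds

Notation introduced from here on is local to this appendix. Take two workers with
$$
\mathcal X^1=\mathcal X^2=\mathcal B=\{z\in\mathbb R^H:z\ge0,\ \|z\|\le r\},\qquad r\le R/2 .
$$
The diameter of $\mathcal X$ is at most $2r\le R$. Let $\lambda=3\mu$, and let $\mathbf e_i$ denote the coordinate vectors. All costs have the form

$$
f_t(x)=h_t(x^1)+\tfrac{\lambda_t}2\|x^2-x^1\|^2-\xi_t\langle u,x^2\rangle .
$$

Both estimates are the gradient of this expression with $h_t$ replaced by a function $\hat h_t$. Unless stated otherwise, $\hat h_t=h_t$, $\lambda_t=\lambda$, and $\xi_t=0$.

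An *epoch* has a target $u\in\mathcal B$ with $\|u\|=r$, an integer parameter $n\ge1$, and three phases.

- **Ramp**, with $n-1$ slots. In the $j$-th slot, write $s=j/n$. Let $h_t=\frac\lambda2\|\cdot\|^2+\psi_j$ and $\hat h_t=\frac\lambda2\|\cdot\|^2+\hat\psi_j$. We require that $\psi_j$ is convex and $\nabla\psi_j(su)=-\lambda su$. We also require that either $\psi_j$ is linear, or it is $L/2$-smooth and $\kappa\ge18$.
- **Test**, with $\lceil\tau/2\rceil$ slots. Let $\lambda_t=L/3$ and $h_t=\frac L6\|\cdot-u\|^2$. In the last $\lceil\tau_l/2\rceil$ of these slots, let $\xi_t=\xi$, where $\xi>0$ is chosen below.
- **Return**, with $n$ slots. In the $j$-th slot, let $h_t=\frac\lambda2\|\cdot-(1-j/n)u\|^2$.

The quadratic form $\|x^1\|^2+\|x^2-x^1\|^2$ has eigenvalues $(3\pm\sqrt5)/2\in[1/3,3]$. Since $\kappa\ge9$, Assumption 1 holds in all phases.

The minimizer moves from $(0,0)$ to $(u,u)$ and back in $2n$ equal steps. An epoch therefore contributes at most $4r^2/n$ to $\Pi_2$. It contributes $\lceil\tau_l/2\rceil\xi^2r^2$ to $G_T$.

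For $z\in\mathcal B$, we have $\langle u,u-z\rangle\ge\frac12\|z-u\|^2$. So in each test slot,

$$
f_t(x_t)-f_t(x_t^\star)\ge\Big(\frac L{12}+\frac{\xi_t}2\Big)\|x_t^2-u\|^2. \tag{12}
$$

*Information available to worker 2.* Let $t_0$ be the first slot of the epoch and $t_1$ its last test slot. The test decisions of worker 2 are determined by the *truncated run*. This consists of the actions of the master and worker 2 through slot $t_1$, and of worker 1 through slot $t_1-\tau_r$.

In this run, the queries of worker 2 concern slots up to $t_1-\tau_l$. For such slots of the current epoch, $\xi_t=0$. The answer is then $\lambda_t(x^2-x^1)$, which involves neither $u$ nor the ramp functions.

Call a query in the truncated run *informative* if the master or worker 1 makes it and it concerns the current epoch. Such a query concerns a slot no later than $t_1-\tau$, which is a ramp slot. The master can make informative queries only in slots $t_0+\tau,\dots,t_1$, and worker 1 only in slots $t_0+\tau_l,\dots,t_1-\tau_r$. Their number is therefore at most

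$$
2J\big(n-1-\lfloor\tau/2\rfloor\big)_+\le2Jn. \tag{13}
$$

Given the seed and the earlier epochs, the answers to the informative queries determine the test decisions of worker 2.

*From epochs to regret.* An $(n,\chi)$-*scheme* is a possibly random rule for choosing $u$, $\psi_j$, and $\hat\psi_j$ in each epoch, with two properties:

- At most $\chi$ ramp slots have non-zero error, and each error is at most $\lambda r$.
- In every test slot, $\mathbb E\|x_t^2-u\|^2\ge r^2/4$.

The schemes below work for every $r$, with a dimension $H$ that does not depend on the algorithm. Given a scheme, put
$$
S'=S/4,\qquad E'=E/\lambda^2,\qquad Z=\min\{nS',E'/\chi\},
$$
where $E'/0=\infty$. Run $K$ epochs, with $K$ large enough that $r=\sqrt{Z/K}\le R/2$. If $\tau_l\ge1$, choose $\xi$ so that $\lceil\tau_l/2\rceil\xi^2Z=G$.

Every realization is admissible. By (12), the average regret, and hence the expected regret on some fixed realization, is at least

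$$
F(Z)=\frac{\tau LZ}{96}+\frac{\sqrt{\tau_lGZ}}{12}.
$$

The function $F$ is increasing and subadditive. It therefore suffices to obtain each summand of $\Lambda_\bullet$ as a value of $Z$, up to a constant, and to prove the bound $\Omega(E/\mu)$ separately.

### 3) Delay and error terms

Let $H=2$. Draw $u$ uniformly from $\{r\mathbf e_1,r\mathbf e_2\}$, independently in each epoch, and let $\psi_j=-\lambda s\langle u,\cdot\rangle$. Any $z$ independent of $u$ satisfies $\mathbb E\|z-u\|^2\ge r^2/2$.

*The term $\tau S$.* Take exact estimates and $n=\lfloor\tau/2\rfloor+1$. By (13), there are no informative queries. This is an $(n,0)$-scheme, and $Z\ge\tau S/8$.

*The term $\sqrt{SE}/\mu$.* Take $\hat\psi_j=0$. The answers do not involve $u$, so this is an $(n,n-1)$-scheme for every $n$. The choice $n=\lceil\sqrt{E'/S'}\rceil$ gives $Z\ge\sqrt{S'E'}=\sqrt{SE}/(6\mu)$.

*The term $R^2$.* Use a single test phase and no other slots, with $r=R/2$ and $Z=r^2$. Choose $\xi$ as above. Then $\Pi_2=\Delta_2=0$, there are no informative queries, and the regret is at least $F(R^2/4)$.

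*The term $E/\mu$.* Keep one random target for all $T$ slots, with $h_t=\frac\lambda2\|\cdot-u\|^2$ and $\hat h_t=\frac\lambda2\|\cdot\|^2$. Choose $T$ and $r\le R/2$ so that $T\lambda^2r^2=E$. All decisions are independent of $u$. The expected regret is at least $T\lambda r^2/4=E/(12\mu)$.

### 4) Chain functions

The two remaining terms use the classical ideas of chain functions and resisting oracles [25], with links that are flat near zero as in [26]. The chains below are built so that many different ones share a prescribed minimizer.

Let $1\le k\le P$ be integers with $Pk\le\kappa/576$. In particular, $\kappa\ge576$. Put
$$
\gamma=r\sqrt{18/(k\kappa)},\qquad \omega=2k\gamma/r^2.
$$
Then $L\gamma\omega/12=\lambda$, $\omega r\le1$, and $\gamma^2\le r^2/32$.

A target is built as follows. At most $P$ coordinates receive a *level* $l\in\{1,\dots,k\}$, and $u$ equals $2\gamma(2k+1-l)$ on each coordinate of level $l$. These coordinates contribute at most $16Pk^2\gamma^2\le r^2/2$ to $\|u\|^2$. One further coordinate $i_0$ receives the positive value that makes $\|u\|=r$, so $u_{i_0}\ge r/\sqrt2$. All other coordinates are zero.

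Define $\phi_s$ by $\phi_s(0)=0$ and $\phi_s'(a)=\min\{(a-s\gamma)_+,s\gamma\}$. For a list $I=(i_1,\dots,i_k)$ in which $i_l$ has level $l$, and for $w\in\{0,u\}$, let

$$
\Psi_{s,I,w}(z)=\frac L{12}\Big[-s\gamma z_{i_1}+\sum_{l<k}\phi_s(z_{i_l}-z_{i_{l+1}})+\phi_s\big(z_{i_k}-\omega\langle w,z\rangle\big)\Big].
$$

This function is convex. It is $L/2$-smooth, because $\phi_s$ is $1$-smooth and the squares of its $k$ arguments sum to at most $(4+2\omega^2r^2)\|z\|^2\le6\|z\|^2$.

Call coordinate $i$ *small* in $z$ if $z_i\le\gamma/n$. For a query point $x$, smallness refers to $x^1$. A point of $\mathcal B$ has at most $U=(nr/\gamma)^2$ coordinates that are not small. We use three facts.

**(F1)** At $z=su$, every argument of $\phi_s$ is at least $2s\gamma$, so every derivative equals $s\gamma$. The gradient telescopes to $\nabla\Psi_{s,I,w}(su)=-\lambda sw$.

**(F2)** Let $z\in\mathcal B$, $s\ge1/n$, and $p\le k$. Suppose that $i_p,\dots,i_k$ are small in $z$. Since $z$ and $w$ are non-negative, the arguments of $\phi_s$ numbered $p,\dots,k$ are at most $s\gamma$. Hence

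$$
\nabla\Psi_{s,I,w}(z)=\frac L{12}\Big[-s\gamma\mathbf e_{i_1}+\sum_{l<p}\phi_s'(z_{i_l}-z_{i_{l+1}})(\mathbf e_{i_l}-\mathbf e_{i_{l+1}})\Big]. \tag{14}
$$

This expression depends on $(I,w)$ only through $i_1,\dots,i_p$.

**(F3)** If $i_0$ is small in $z$, then $\|z-u\|^2\ge(r/\sqrt2-\gamma)^2\ge9r^2/32$.

### 5) The term $mS$

If $m<48$, this term is covered by $\tau S$. Otherwise let $n=\lfloor m/48\rfloor$ and $k=P=2Jn\le\sqrt\kappa/24$. In each epoch, draw distinct coordinates $i_1,\dots,i_k,i_0$ uniformly and afresh. Give $i_l$ level $l$ for $1\le l\le k$, and set $\psi_j=\hat\psi_j=\Psi_{s,I,u}$.

Consider an auxiliary truncated run in which the $p$-th informative query is answered using (14). Fix the seed and the earlier epochs. In this run, the $p$-th informative query point is a function of $i_1,\dots,i_{p-1}$. The test decisions of worker 2 are functions of $i_1,\dots,i_k$. Given such a prefix, each remaining index is uniform over at least $H-k$ coordinates.

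By a union bound, the following two statements hold with probability at least $1-(k^2+\tau)U/(H-k)$:

- For every $p$, the coordinates $i_p,\dots,i_k$ are small in the $p$-th informative query point.
- The coordinate $i_0$ is small in every test decision of worker 2.

For large $H$, this probability is at least $8/9$. On this event, (F2) and induction on $p$ show that the auxiliary run is the true truncated run. By (F3), $\mathbb E\|x_t^2-u\|^2\ge r^2/4$ in every test slot. We have an $(n,0)$-scheme, and $Z=nS'\ge mS/384$.

This completes the lower bound for randomized algorithms.

### 6) The additional term for deterministic algorithms

Fix a deterministic algorithm and an integer $n\ge m$. We construct an $(n,\chi)$-scheme with $\chi=3456\,n^2/m^2$.

Let $k=\lfloor\kappa/(1728Jn)\rfloor$. If $k=0$, then $n\le\chi$, and the $(n,n-1)$-scheme of part 3 suffices. Otherwise, $Jn\ge\sqrt\kappa$ gives $k\le Jn$. We take $P=3Jn$, so that $Pk\le\kappa/576$.

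With the earlier epochs fixed, simulate the truncated run. Keep a list $I_j$ for each ramp slot $j$, initially empty. Handle the $p$-th informative query *to slot $j$* as follows.

- If $p\le k$, choose an unused coordinate that is small in all informative query points so far, including the present one. Give it level $p$, append it to $I_j$, and answer using (14).
- If $p>k$, the list $I_j$ is complete. Answer using $\nabla\Psi_{s,I_j,0}$, which does not involve $u$.

After the run, choose $k+1$ unused coordinates that are small in all informative query points and in all test decisions of worker 2. Give the first $k$ of them levels $1,\dots,k$, and use them to fill the vacant positions of all the lists. Let the last one be $i_0$.

All these choices are possible when $H>(2Jn+\tau)U+P+1$. By (13), at most $2Jn+k\le P$ coordinates have a level, so $u$ is well defined.

For a ramp slot that received at most $k$ informative queries, set $\psi_j=\hat\psi_j=\Psi_{s,I_j,u}$. For every other ramp slot, set
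$$
\hat\psi_j=\Psi_{s,I_j,0},\qquad \psi_j=\hat\psi_j-\lambda s\langle u,\cdot\rangle .
$$
By (F1), $\nabla\psi_j(su)=-\lambda su$ in both cases. Slots of the second kind have error $\lambda sr\le\lambda r$, and there are at most $2Jn/(k+1)\le\chi$ of them.

For $p\le k$, entries $p,\dots,k$ of $I_j$ were chosen at or after the $p$-th informative query to slot $j$. They are therefore small in that query point. By (F2), every simulated answer agrees with the estimates just defined. The simulation is thus the true truncated run, and (F3) gives the required distance in every test slot.

Finally, let $n_*=(m^2E'/S')^{1/3}$, so that $n_*S'=\Theta\big((m^2S^2E/\mu^2)^{1/3}\big)$. If $n_*\le\max\{1,m\}$, this quantity is $O((\tau+m)S)$ and is already covered. Otherwise take $n=\lceil n_*\rceil\le2n_*$, which gives
$$
Z\ge\min\Big\{n_*S',\frac{m^2E'}{13824\,n_*^2}\Big\}=\frac{n_*S'}{13824}.\qquad\blacksquare
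$$
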